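# Fixed Effects GMM with Nonadditive Unobserved Heterogeneity: A Short Proof of the Limit Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the limit theorems of Fernández-Val and Lee (2013) for one-step, two-step and bias-corrected fixed effects GMM estimators, in panels whose two dimensions grow proportionally. An exact identity writes the profile score as a linear term plus products of two estimation errors. The incidental parameter bias then follows from first order approximations in mean square, with no higher order expansion of the individual effects. The argument needs slightly more than two moments for the one-step estimator and slightly more than four for the two-step estimator, in place of more than forty and eighty. It also corrects the sign of one term in the two-step bias.

**JEL Classification:** C13; C23. **Keywords:** Panel Data; GMM; Fixed Effects; Incidental Parameter Problem.

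## 1. Introduction

This paper revisits the large sample theory of fixed effects GMM (FE-GMM) estimators. The model has a common parameter, a vector of effects for each of $n$ individuals, and possibly overidentifying moment conditions that hold in each of $T$ periods. Fernández-Val and Lee (2013), henceforth FL, showed that when $n/T$ has a positive finite limit the estimator of the common parameter is asymptotically normal with a nonzero mean. They also showed that analytical corrections recenter it at no cost in variance. These are their Theorems 2, 4 and 5; our references to their numbering and formulas follow the arXiv version.

The proof in FL expands every estimated effect and Lagrange multiplier to second order, bounds the remainders uniformly over individuals, and substitutes the result into an expansion of the score. The Jacobian of the profile score is analyzed separately, and the process is repeated for the second GMM step. This takes 25 lemmas, together with several results from Hahn and Kuersteiner (2011).

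We obtain the three theorems from three lemmas. We write the first order conditions of each individual as a linear system with population coefficients, and collect everything else in two residuals. Solving the system gives an exact formula for the profile score. Each term in the residuals is a product of two errors. By the Cauchy–Schwarz inequality, it is therefore enough to know each factor up to $o_P(T^{-1/2})$ in root mean square across individuals. One calculation gives the rate, the Jacobian and the bias for both GMM steps. Beyond the classical limit theorems for independent variables, we use only two standard inequalities for mixing sequences.

Several ingredients come from earlier work. The multiplier form of the first order conditions, and the treatment of an estimated weighting matrix through its influence function, follow Newey and Smith (2004). That an orthogonalized score is insensitive to nuisance parameters goes back to Neyman (1959). This fact underlies the bias formulas of Hahn and Newey (2004), and Czarnowske and Stammann (2026) exploit it for two-way M-estimators. Bounding a remainder by a product of two estimation errors is familiar from semiparametrics; see Newey (1994) and Chernozhukov et al. (2018). In quantile regression, Galvao, Gu and Volgushev (2020) and Chiang and Wu (2026) sharpen the analysis by averaging remainders across individuals. Fernández-Val and Weidner (2016) and Hahn, Liao, Menzel, Vuong and Zhou (2026) give general expansions for panel M-estimators, but they do not treat estimated individual weighting matrices. We know of no proof of the FL theorems other than the original one.

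Two points about the statements should be made at the outset. First, the term of the two-step bias that comes from the preliminary estimator has the wrong sign in FL. We prove the theorem with the corrected sign and give a model in which the printed version fails. Second, we take the interiority and nonsingularity conditions of FL to hold uniformly over individuals. Their proofs use them in this sense, and the results can fail otherwise.

Section 2 illustrates these two points. Section 3 defines the estimators, Section 4 gives their limit distributions, Section 5 treats the corrections, and Section 6 concludes. The appendices contain complete proofs.

## 2. Motivating examples

We write $E_n$ for the average over $i=1,\dots,n$, and let $n/T\to\kappa^2$. In this section bars denote time averages and $\theta_0=0$.

### 2.1. Weights that depend on a preliminary estimator

Let $x_{it},y_{it}$ be independent standard normal variables, $\alpha_{i0}=0$, and
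$$g(z_{it};\theta,\alpha)=\big(x_{it}-\alpha,\ (1+\alpha)y_{it}-\theta\big)'.$$
In the first step, use the inverse of the matrix with unit diagonal and off-diagonal entry $\rho\in(-1,1)$ as weight. Let $\tilde\Omega_i$ be the resulting estimator of the variance of the moments. Profiling out the effects in the second step gives a weighted mean,
$$\hat\theta=\frac{E_n[\omega_i^{-1}(1+\bar x_i)\bar y_i]}{E_n[\omega_i^{-1}]},\qquad \omega_i=(\bar y_i,1)\,\tilde\Omega_i\,(\bar y_i,1)'.$$
Heuristically, $\omega_i\approx\overline{y_i^2}+2\tilde\alpha_i$, where $\tilde\alpha_i\approx\bar x_i-\rho\bar y_i$ is the first step estimator. The bias is the covariance between the weight $\omega_i^{-1}$ and $\bar y_i$, which is about $2\rho/T$. Finding it required only a first order approximation to each factor. Section 4 confirms this value.

### 2.2. Conditions that are not uniform over individuals

Let $\alpha_{i0}$ be uniform on $(0,1)$ and, given $\alpha_{i0}$, let $x_{it},y_{it}$ be independent $N(\alpha_{i0},1)$. Take $g=(x_{it}-\alpha,\ y_{it}-\alpha-\theta)'$, identity weights, and parameter space $[-1,1]\times[0,2]$. Every true value is interior, and the bias formula of FL gives zero.

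The one-step estimator is consistent. With $m_i=(\bar x_i+\bar y_i)/2$, it satisfies, with probability approaching one,
$$\tilde\theta=E_n[\bar y_i-\bar x_i]-2E_n[(\tilde\theta/2-m_i)_+].$$
Deleting $\tilde\theta/2$ on the right causes an error $o_P(|\tilde\theta|)$, since only a vanishing fraction of individuals have $m_i\le|\tilde\theta|$. The variable $(-m_i)_+$ has mean $(1+o(1))/(8T)$ and variance $O(T^{-3/2})$. Hence $\sqrt{nT}\,\tilde\theta\to_d N(-\kappa/4,2)$, and interiority of each effect separately is not enough.

Positive definiteness of each weight separately is not enough either. With weights $\alpha_{i0}^{-1/2}I$ in this model, the asymptotic variance formula is infinite.

## 3. The Model and Estimators

Let $\beta=(\theta',\alpha')'\in\Upsilon\subset\mathbb R^{d_\theta+d_\alpha}$ and $\beta_{i0}=(\theta_0',\alpha_{i0}')'$. The model is
$$E[g(z_{it};\beta_{i0})]=0,$$
where $g$ has fixed dimension. As in FL, $E$ is the expectation given the individual effect and $\bar E$ is the expectation over the effect. For a function $h(z;\beta)$, which may depend on $\alpha_{i0}$, put
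$$\hat h_i(\beta)=T^{-1}\sum_{t=1}^T h(z_{it};\beta),\qquad h_i(\beta)=E[h(z_{it};\beta)].$$
We omit $\beta$ when it equals $\beta_{i0}$, and we often omit $i$. Thus $G(z)=(G_\theta(z),G_\alpha(z))=\partial g(z)/\partial\beta'$ is the random Jacobian, $\hat G$ is its time average, and $G$ is its mean.

Given symmetric matrices $\hat W_i$, the one-step estimator $\tilde\beta_i=(\tilde\theta',\tilde\alpha_i')'$, $i\le n$, minimizes
$$E_n\big[\hat g_i(\theta,\alpha_i)'\hat W_i^{-1}\hat g_i(\theta,\alpha_i)\big]\quad\text{subject to }(\theta,\alpha_i)\in\Upsilon\text{ for all }i.$$
Let $\tilde\alpha_i(\theta)$ be any minimizer of the $i$th term given $\theta$, with $\tilde\alpha_i(\tilde\theta)=\tilde\alpha_i$. The multipliers and the profile score are
$$\lambda_i(\theta)=-\hat W_i^{-1}\hat g_i(\theta,\tilde\alpha_i(\theta)),\qquad \hat s^W(\theta)=-E_n\big[\hat G_{\theta i}(\theta,\tilde\alpha_i(\theta))'\lambda_i(\theta)\big].$$
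The two-step quantities $\hat\theta$, $\hat\alpha_i(\theta)$ and $\hat s(\theta)$ are defined in the same way, with $\hat W_i$ replaced by
$$\tilde\Omega_i=T^{-1}\sum_{t=1}^T g(z_{it};\tilde\beta_i)g(z_{it};\tilde\beta_i)'.$$

The Euclidean norm is $|\cdot|$, and $\|x\|_n=(E_n|x_i|^2)^{1/2}$. We write $x_i=o_{uP}(1)$ if $\max_{i\le n}|x_i|=o_P(1)$, and w.p.a.1 for "with probability approaching one." Probabilities are outer probabilities where necessary. Positive constants $c,C$ may change from line to line, but never depend on $i$, $n$, $T$ or the effects.

## 4. Asymptotic Theory for FE-GMM Estimators

Fix $q>2$. Call $h(z;\beta)$ *dominated* if, as a function of $\beta\in\Upsilon$, it is bounded by $M(z)$ and Lipschitz with constant $M(z)$, for some $M\ge1$ with $E[M(z_{it})^q]\le C$.

**Condition 1** (Sampling). (i) The pairs $(\{z_{it}\}_t,\alpha_{i0})$ are i.i.d. across $i$. (ii) Given $\alpha_{i0}$, the sequence $z_{it}$ is stationary, with strong mixing coefficient at lag $l$ at most $Ce^{-cl}$. (iii) $n,T\to\infty$ and $n/T\to\kappa^2$, where $0<\kappa<\infty$.

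**Condition 2** (Smoothness and identification). (i) $\Upsilon$ is compact and convex, and contains the ball of radius $c$ around each $\beta_{i0}$. (ii) $g$ and its first two derivatives in $\beta$ are dominated. (iii) For each $\eta>0$, $\inf_i\inf_{|\beta-\beta_{i0}|>\eta}|g_i(\beta)|>0$. (iv) $G_{\alpha i}'G_{\alpha i}\ge cI$.

For positive definite matrices $W=W_i$, define
$$\Sigma^W=(G_\alpha'W^{-1}G_\alpha)^{-1},\qquad H^W=\Sigma^WG_\alpha'W^{-1},\qquad P^W=W^{-1}-W^{-1}G_\alpha H^W,$$
and $J_s^W=\bar E[G_\theta'P^WG_\theta]$.

**Condition 3** (Weighting matrices). There are symmetric matrices $W_i$ and functions $\xi_i(z)$, nonrandom given $\alpha_{i0}$, such that: (i) $cI\le W_i\le CI$ and $J_s^W$ is positive definite; (ii) $E[\xi_i(z_{it})]=0$, $E|\xi_i(z_{it})|^q\le C$, and $\|\hat W-W-\hat\xi\|_n=o_P(T^{-1/2})$.

These conditions follow from Conditions 1–4 of FL under the uniform reading discussed above. (FL use that reading when they impose all $n$ first order conditions, and when they bound the inverse Jacobians uniformly in the proof of their Lemma 5.) They assume five derivatives, more than $5(d_\theta+d_\alpha+6)$ moments for $M$, more than twenty moments for $\xi$, and a maximum over $i$ in place of $\|\cdot\|_n$. If $W_i$ or $\xi_i$ also varies deterministically with $i$, our proofs apply unchanged with $\bar E$ read as the limit of average expectations.

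**Lemma 1** (Uniform consistency). *Under Conditions 1–3, $\tilde\theta\to_P\theta_0$. Moreover, $\tilde\alpha_i(\check\theta)-\alpha_{i0}=o_{uP}(1)$ for every random sequence $\check\theta\to_P\theta_0$.*

No uniform rate of convergence will be needed. To state the bias, define the long run covariance of two conformable functions by
$$\langle h(z),f(z)\rangle=\sum_{j=-\infty}^{\infty}E\big[\{h(z_{it})-h_i\}\{f(z_{i,t-j})-f_i\}\big],$$
and let $\Omega=\langle g(z),g(z)'\rangle$. Let $e_k$ be the $k$th unit vector of $\mathbb R^{d_\alpha}$ and $\dot G_k=(G_{\theta\alpha_k},G_{\alpha\alpha_k})=E[\partial G(z_{it})/\partial\alpha_k]$. Sums over $k$ run from $1$ to $d_\alpha$. Put
$$
\begin{aligned}
B_\lambda^{W,I}&=P^W\Big(\langle G_\alpha(z),H^Wg(z)\rangle-\tfrac12\sum_kG_{\alpha\alpha_k}H^W\Omega H^{W\prime}e_k\Big),\\
B_\lambda^{W,G}&=H^{W\prime}\langle G_\alpha(z)',P^Wg(z)\rangle,\\
B_\lambda^{W,1S}&=P^W\langle\xi(z),P^Wg(z)\rangle-H^{W\prime}\sum_kG_{\alpha\alpha_k}'P^W\Omega H^{W\prime}e_k,\\
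B^{W,C}&=\langle G_\theta(z)',P^Wg(z)\rangle,\qquad B^{W,V}=-\sum_kG_{\theta\alpha_k}'P^W\Omega H^{W\prime}e_k,
\end{aligned}
$$
and
$$B_s^W=\bar E\big[-G_\theta'(B_\lambda^{W,I}+B_\lambda^{W,G}+B_\lambda^{W,1S})+B^{W,C}+B^{W,V}\big],\qquad V_s^W=\bar E[G_\theta'P^W\Omega P^WG_\theta].$$
These are the expressions of FL, who leave $e_k$ implicit and split the sums in $B_\lambda^{W,1S}$ and $B^{W,V}$ into two equal halves.

**Lemma 2** (Expansion of the profile score). *Assume Conditions 1–3. Let $\check\theta\to_P\theta_0$ and $\Delta=\check\theta-\theta_0$. Then*
$$\|\tilde\alpha(\check\theta)-\alpha_0+H^W\hat g\|_n=o_P(T^{-1/2})+O_P(|\Delta|),\tag{4.1}$$
$$\hat s^W(\check\theta)=J_s^W\Delta+S^W+B_s^W/T+o_P(T^{-1}+|\Delta|),\tag{4.2}$$
*where $S^W=E_n[G_\theta'P^W\hat g]$ satisfies $\sqrt{nT}\,S^W\to_dN(0,V_s^W)$.*

Setting the score to zero gives Theorem 2 of FL.

**Theorem 1** (One-step estimator). *Under Conditions 1–3,*
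$$\sqrt{nT}(\tilde\theta-\theta_0)\to_d-(J_s^W)^{-1}N(\kappa B_s^W,V_s^W).$$

For the second step we add a weaker form of Condition 5 of FL, which asks for more than $10(d_\theta+d_\alpha+6)$ moments.

**Condition 4** (Second step). (i) The function $M$ in Condition 2(ii) satisfies $E[M(z_{it})^{2q}]\le C$. (ii) $\Omega_i\ge cI$. (iii) $E[g(z_{it})\mid z_{i,t-1},z_{i,t-2},\dots]=0$.

Under (iii), $\Omega=E[g(z_{it})g(z_{it})']$. Let $\Sigma,H,P,J_s,S$ be the quantities above with $W=\Omega$, and let $\Omega_{\alpha_k}=E[\partial\{g(z_{it})g(z_{it})'\}/\partial\alpha_k]$.

**Theorem 2** (Two-step estimator). *Under Conditions 1–4, $J_s$ is positive definite and*
$$\sqrt{nT}(\hat\theta-\theta_0)\to_d-J_s^{-1}N(\kappa B_s,J_s),$$
*where $B_s=\bar E[-G_\theta'(B_\lambda^I+B_\lambda^G+B_\lambda^\Omega+B_\lambda^W)+B^C]$ and*
$$
\begin{aligned}
B_\lambda^I&=P\Big(\sum_{j\ge0}E[G_\alpha(z_{it})Hg(z_{i,t-j})]-\tfrac12\sum_kG_{\alpha\alpha_k}\Sigma e_k\Big),\\
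B_\lambda^G&=H'\sum_{j\ge0}E[G_\alpha(z_{it})'Pg(z_{i,t-j})],\qquad
B_\lambda^\Omega=P\sum_{j\ge0}E[g(z_{it})g(z_{it})'Pg(z_{i,t-j})],\\
B_\lambda^W&=-P\sum_k\Omega_{\alpha_k}(H^W-H)'e_k,\qquad
B^C=\sum_{j\ge0}E[G_\theta(z_{it})'Pg(z_{i,t-j})].
\end{aligned}
$$

This is Theorem 4 of FL, except that their $B_\lambda^W$ has a plus sign. The minus sign arises because the influence function of $\tilde\alpha_i$ is $-H^Wg(z)$, as in the cross sectional analysis of Newey and Smith (2004). The term vanishes when $H^W=H$, so the discrepancy does not affect three-step estimators.

**Example: Weights that depend on a preliminary estimator.** The model of Section 2.1, with $\Upsilon=[-1,1]^2$, satisfies our conditions and those of FL. Here
$$G_\theta=(0,-1)',\quad H=(-1,0),\quad H^W=(-1,\rho),\quad P=\operatorname{diag}(0,1),\quad \Omega_{\alpha_1}=\operatorname{diag}(0,2).$$
The terms $B_\lambda^I$, $B_\lambda^\Omega$, $B^C$ and $G_\theta'B_\lambda^G$ are zero, so $J_s=1$ and $B_s=-2\rho$. The limit is $N(2\kappa\rho,1)$, in agreement with Section 2.1. The printed sign would give $N(-2\kappa\rho,1)$.

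## 5. Bias Corrections

Following FL, we form $\hat J_s(\theta)$ and $\hat B_s(\theta)$ as sample analogs of the expressions in Theorem 2. We replace $\bar E$, $W_i$ and $\Omega_i$ by $E_n$, $\hat W_i$ and $\tilde\Omega_i$. Every other expectation becomes a sum over the available dates, divided by $T$ and evaluated at $(\theta,\hat\alpha_i(\theta))$. Sums over lags stop at $j=\ell$, where $\ell/T\to0$. The three corrected estimators of FL are defined by
$$
\begin{aligned}
\hat\theta^{BC}&=\hat\theta+\hat J_s(\hat\theta)^{-1}\hat B_s(\hat\theta)/T,\\
\hat\theta^{IBC}&=\hat\theta+\hat J_s(\hat\theta^{IBC})^{-1}\hat B_s(\hat\theta^{IBC})/T,\\
\hat s(\hat\theta^{SBC})&=\hat B_s(\hat\theta^{SBC})/T.
\end{aligned}
$$

**Theorem 3** (Bias-corrected estimators). *Assume Conditions 1–4, and that $\hat B_s(\bar\theta)\to_PB_s$ for some $\bar\theta=\theta_0+O_P((nT)^{-1/2})$. Then the last two equations have consistent solutions w.p.a.1. If $\hat\theta^*$ is $\hat\theta^{BC}$ or any such solution,*
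$$\sqrt{nT}(\hat\theta^*-\theta_0)\to_dN(0,J_s^{-1}).$$

Since $\sqrt{nT}/T\to\kappa$, the hypothesis on $\hat B_s$ is the one in Theorem 5 of FL. Their hypothesis on $\hat J_s$ is not needed. They work with solutions within $O_P(T^{-1})$ of $\theta_0$. Here the existence of consistent solutions and their rate are both part of the conclusion.

## 6. Conclusion

The leading bias of FE-GMM is an average of covariances between first order errors. An exact identity for the profile score isolates these covariances, and the limit distributions of the one-step, two-step and corrected estimators of the common parameter all follow from it. The number of moments required does not depend on the dimension of the parameters. We have not revisited the results of FL on tail probabilities, on second order expansions of single effects, or on averages of the effects, none of which is needed for these theorems.

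## Appendix A. Consistency of FE-GMM Estimators

### A.1. A lemma on time averages

We use two published inequalities. Let $X_t$ and $Y_t$ be real, mean zero functions of the $t$th term of a sequence whose strong mixing coefficients are at most $Ce^{-cl}$. Suppose that $E|X_t|^q\le C$ and $E|Y_t|^q\le C$, and fix $p\in(2,q)$. Then
$$|E[X_tY_{t-j}]|\le Ke^{-c(1-2/q)|j|},\qquad E\Big|T^{-1/2}\sum_{t=1}^TX_t\Big|^p\le K,\tag{A.1}$$
where $K$ depends only on $c,C,p,q$. The first bound is the covariance inequality of Davydov (1968). The second is contained in Theorem 4.1 of Shao and Yu (1996); see also Yokoyama (1980). We apply both conditionally on $\alpha_{i0}$.

**Lemma 3.** *Assume Condition 1, and let $E|h(z_{it})|^q\le C$ and $E|f(z_{it})|^q\le C$.*

*(i) $\|\hat h-h\|_n=O_P(T^{-1/2})$ and $\hat h_i-h_i=o_{uP}(1)$.*

*(ii) $TE_n[(\hat h-h)(\hat f-f)]\to_P\bar E\langle h(z),f(z)\rangle$. For vector valued $h$, $\sqrt{nT}E_n[\hat h-h]\to_dN(0,\bar E\langle h(z),h(z)'\rangle)$.*

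*Suppose also that Condition 2(i) holds, and that $h(z;\beta)$ and its first derivative are dominated.*

*(iii) $\sup_{\beta\in\Upsilon}|\hat h_i(\beta)-h_i(\beta)|=o_{uP}(1)$.*

*(iv) If $\delta_i=o_{uP}(1)$, then uniformly in $r\in[0,1]$,*
$$\hat h_i(\beta_{i0}+r\delta_i)=\hat h_i+r\sum_mE[\partial h(z_{it})/\partial\beta_m]\,\delta_{im}+o_{uP}(1)|\delta_i|.$$

*Proof.* By (A.1), $\sqrt T(\hat h_i-h_i)$ has bounded $p$th moment. Part (i) follows from Markov's inequality and the union bound $\Pr(\max_i|\hat h_i-h_i|>\eta)\le Cn(\eta\sqrt T)^{-p}\to0$.

The products $T(\hat h_i-h_i)(\hat f_i-f_i)$ are independent across $i$ and have bounded moments of order $p/2>1$. By stationarity and (A.1), their conditional means are $\langle h(z),f(z)\rangle+O(T^{-1})$, uniformly in $i$. The weak law of large numbers for uniformly integrable arrays and Lyapunov's theorem give (ii).

Applying (i) to $M$ gives $\max_i\hat M_i\le C$ w.p.a.1. On this event $h_i(\cdot)$, $\hat h_i(\cdot)$ and the derivative of $\hat h_i(\cdot)$ have a common Lipschitz constant. Part (iii) follows by applying (i) at the points of a fixed, arbitrarily fine, finite net of $\Upsilon$.

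For (iv), the derivative of $\hat h_i(\cdot)$ along the segment is within $C|\delta_i|$ of its value at $\beta_{i0}$. By (i), that value is within $o_{uP}(1)$ of its mean. Integrate along the segment. ∎

### A.2. Proof of Lemma 1

Since $\max_i|x_i|\le\sqrt n\|x\|_n$ and $n=O(T)$, Condition 3(ii) and Lemma 3(i) give
$$\hat W_i-W_i=o_{uP}(1).\tag{A.2}$$
So w.p.a.1 every individual criterion lies between $c|\hat g_i(\beta)|^2$ and $C|\hat g_i(\beta)|^2$. Comparing the minimizer with the true values,
$$\min_i|\hat g_i(\tilde\beta_i)|^2\le E_n|\hat g_i(\tilde\beta_i)|^2\le C\|\hat g\|_n^2=o_P(1).$$
Lemma 3(iii) and Condition 2(iii) then give $|\tilde\theta-\theta_0|\le\min_i|\tilde\beta_i-\beta_{i0}|=o_P(1)$.

If $\check\theta\to_P\theta_0$, then w.p.a.1 all the points $(\check\theta,\alpha_{i0})$ belong to $\Upsilon$, and
$$|\hat g_i(\check\theta,\tilde\alpha_i(\check\theta))|\le C|\hat g_i(\check\theta,\alpha_{i0})|\le C\big(|\hat g_i|+\hat M_i|\check\theta-\theta_0|\big)=o_{uP}(1).$$
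Apply Lemma 3(iii) and Condition 2(iii) again. ∎

## Appendix B. Asymptotic Distribution of FE-GMM Estimators

### B.1. Proof of Lemma 2

In this proof we drop the superscript $W$ from $\Sigma$, $H$ and $P$. These matrices, $G$ and $\dot G_k$ are bounded uniformly in $i$.

**Part I: An exact identity.** For each individual let $a=\tilde\alpha_i(\check\theta)-\alpha_{i0}$, $\delta=(\Delta',a')'$ and $\lambda=\lambda_i(\check\theta)$. Define the Jacobian error $D(r)=\hat G_i(\beta_{i0}+r\delta)-G$ and the residuals
$$u=\int_0^1D(r)\,dr\;\delta+(\hat W-W)\lambda,\qquad v=\begin{pmatrix}v_\theta\\ v_\alpha\end{pmatrix}=D(1)'\lambda.\tag{B.1}$$
By Lemma 1, all $n$ minimizers are interior w.p.a.1. The definition $\hat g_i(\beta_{i0}+\delta)+\hat W\lambda=0$ and the first order condition $\hat G_{\alpha i}(\beta_{i0}+\delta)'\lambda=0$ then read
$$G_\alpha a+W\lambda=-(\hat g+G_\theta\Delta+u),\qquad G_\alpha'\lambda=-v_\alpha.$$
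Multiply the first equation by $H$ and by $P$, and use $HG_\alpha=I$, $HW=\Sigma G_\alpha'$, $PG_\alpha=0$ and $PW=I-H'G_\alpha'$. This gives
$$a=-H(\hat g+G_\theta\Delta+u)+\Sigma v_\alpha,\qquad\lambda=-P(\hat g+G_\theta\Delta+u)-H'v_\alpha.\tag{B.2}$$
Since $\hat s^W(\check\theta)=-E_n[G_\theta'\lambda+v_\theta]$, we obtain
$$\hat s^W(\check\theta)=E_n[G_\theta'PG_\theta]\,\Delta+S^W+R,\qquad R=E_n\big[G_\theta'(Pu+H'v_\alpha)-v_\theta\big].\tag{B.3}$$

**Part II: The factors to first order.** Let $\nu=\|\delta\|_n+\|\lambda\|_n$. By Lemmas 1 and 3, $\sup_r|D(r)|=o_{uP}(1)$. Together with (A.2), this gives $\|u\|_n+\|v\|_n=o_P(1)\nu$. Then (B.2) implies $\nu\le C(\|\hat g\|_n+|\Delta|)+o_P(1)\nu$, so
$$\nu=O_P(T^{-1/2}+|\Delta|).$$
Write $x\simeq y$ if $\|x-y\|_n=o_P(T^{-1/2})+O_P(|\Delta|)$. We have shown that $u\simeq0$ and $v\simeq0$, and trivially $\Delta\simeq0$. Therefore (B.2), Condition 3(ii) and Lemma 3(iv) give
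$$\delta\simeq-\begin{pmatrix}0\\ H\hat g\end{pmatrix},\quad\lambda\simeq-P\hat g,\quad\hat W-W\simeq\hat\xi,\quad D(r)\simeq\hat G-G-r\sum_k\dot G_k\,(e_k'H\hat g),\tag{B.4}$$
the last uniformly in $r$. The first relation is (4.1).

**Part III: The products.** Every right side in (B.4) is a centered time average covered by Lemma 3(i), so its norm is $O_P(T^{-1/2})$. If $x\simeq x^0$ and $y\simeq y^0$ are two of these relations, the Cauchy–Schwarz inequality and $\Delta=o_P(1)$ give
$$E_n|xy-x^0y^0|\le\|x-x^0\|_n\|y\|_n+\|x^0\|_n\|y-y^0\|_n=o_P(T^{-1}+|\Delta|).$$
To compute $R$ we may thus substitute (B.4) into (B.1). Apply Lemma 3(ii) to each resulting product, absorbing the bounded coefficient matrices into $h$ and $f$, and note that $\int_0^1r\,dr=1/2$. We get
$$R=T^{-1}\bar E\big[G_\theta'(Pu^*+H'v_\alpha^*)-v_\theta^*\big]+o_P(T^{-1}+|\Delta|),$$
where
$$
\begin{aligned}
u^*&=-\langle G_\alpha(z),Hg(z)\rangle+\tfrac12\sum_kG_{\alpha\alpha_k}H\Omega H'e_k-\langle\xi(z),Pg(z)\rangle,\\
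v^*&=-\langle G(z)',Pg(z)\rangle+\sum_k\dot G_k'P\Omega H'e_k.
\end{aligned}
$$
By the definitions in Section 4,
$$Pu^*+H'v_\alpha^*=-(B_\lambda^{W,I}+B_\lambda^{W,G}+B_\lambda^{W,1S}),\qquad -v_\theta^*=B^{W,C}+B^{W,V}.$$
So the leading term of $R$ is $B_s^W/T$. Since $E_n[G_\theta'PG_\theta]\to_PJ_s^W$, (B.3) becomes (4.2). The limit of $\sqrt{nT}S^W$ is Lemma 3(ii) with $h(z)=G_\theta'Pg(z)$. ∎

### B.2. Proof of Theorem 1

By Lemma 1 the joint minimizer is interior w.p.a.1, so $\hat s^W(\tilde\theta)=0$. Apply (4.2) with $\check\theta=\tilde\theta$. Since $J_s^W$ is nonsingular and $S^W=O_P(T^{-1})$, we have $|\Delta|\le O_P(T^{-1})+o_P(1)|\Delta|$. Hence $\Delta=O_P(T^{-1})$ and
$$\tilde\theta-\theta_0=-(J_s^W)^{-1}(S^W+B_s^W/T)+o_P(T^{-1}).\tag{B.5}$$
Multiply by $\sqrt{nT}$. ∎

### B.3. Proof of Theorem 2

We check that $\tilde\Omega_i$ satisfies Condition 3 with limit $\Omega_i$, and then apply Theorem 1.

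By Condition 4(i), $gg'$ and its derivative are dominated. Lemmas 1 and 3(iv), (4.1) and $\tilde\theta-\theta_0=O_P(T^{-1})$ give $\|\tilde\Omega-\Omega-\hat\xi^\Omega\|_n=o_P(T^{-1/2})$, where
$$\xi^\Omega(z)=g(z)g(z)'-\Omega-\sum_k\Omega_{\alpha_k}\,\big(e_k'H^Wg(z)\big).$$
This function has mean zero and bounded $q$th moment. Next, $cI\le\Omega\le CI$, and
$$x'P^Wx=\min_b\,(x-G_\alpha b)'W^{-1}(x-G_\alpha b)$$
for any positive definite $W$. It follows that $P\ge cP^W$, so $J_s\ge cJ_s^W$ is positive definite.

Thus Lemmas 1 and 2, Theorem 1 and (B.5) hold for the two-step estimator, with $(\Omega,\xi^\Omega)$ in place of $(W,\xi)$. To simplify the limit, use $P\Omega=I-H'G_\alpha'$ and $HG_\alpha=H^WG_\alpha=I$, which give
$$P\Omega P=P,\qquad P\Omega H'=0,\qquad P\Omega H^{W\prime}=(H^W-H)'.$$
The first identity shows that the score has variance $J_s$. The second removes $B^{W,V}$ and the last sum in $B_\lambda^{W,1S}$. By Condition 4(iii), the terms with $j<0$ vanish in each long run covariance with $g(z)$ on the right. Together with $H\Omega H'=\Sigma$, this gives $B_\lambda^I$, $B_\lambda^G$ and $B^C$. By the third identity, the remaining term is
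$$P\langle\xi^\Omega(z),Pg(z)\rangle=B_\lambda^\Omega-P\sum_k\Omega_{\alpha_k}P\Omega H^{W\prime}e_k=B_\lambda^\Omega+B_\lambda^W.\qquad∎$$

## Appendix C. Asymptotic Distribution of Bias-Corrected Estimators

### C.1. Proof of Theorem 3

**Part I: Changing the point of evaluation.** Let $\theta_1,\theta_2\to_P\theta_0$ and $\beta_{mi}=(\theta_m',\hat\alpha_i(\theta_m)')'$ for $m=1,2$. The function $\hat G_{\alpha i}(\beta)'\tilde\Omega_i^{-1}\hat g_i(\beta)$ vanishes at both points w.p.a.1. By Lemmas 1 and 3, its Jacobian on the segment between them is $G_\alpha'\Omega^{-1}G+o_{uP}(1)$. Integrating, and using $G_\alpha'\Omega^{-1}G_\alpha\ge cI$, gives w.p.a.1
$$\max_i|\beta_{1i}-\beta_{2i}|\le C|\theta_1-\theta_2|.\tag{C.1}$$

On these segments the sample analogs of $G,\Sigma,H,P,H^W$ are within $o_{uP}(1)$ of their population values, and w.p.a.1 they have a common Lipschitz constant. In particular, $\hat J_s(\theta_1)\to_PJ_s$.

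Each entry of the $i$th summand of $\hat B_s$ has $O(\ell+1)$ terms. Each term multiplies entries of the matrices just listed by one time average of a product of at most three entries of $g$ or its first two derivatives. By Hölder's inequality, that average is bounded and Lipschitz with constant $CT^{-1}\sum_tM(z_{it})^3$. The cross sectional mean of this constant is $O_P(1)$, because $2q>3$. Hence, by (C.1),
$$|\hat B_s(\theta_1)-\hat B_s(\theta_2)|=O_P(\ell+1)\,|\theta_1-\theta_2|.$$
Take $\theta_2=\bar\theta$ and use $\ell/T\to0$. For every $\check\theta\to_P\theta_0$, we obtain
$$\hat B_s(\check\theta)/T=B_s/T+o_P(T^{-1}+|\check\theta-\theta_0|).\tag{C.2}$$

**Part II: The three corrections.** Define
$$\Phi_1(\theta)=\hat\theta+\hat J_s(\theta)^{-1}\hat B_s(\theta)/T,\qquad\Phi_2(\theta)=\theta-J_s^{-1}\big[\hat s(\theta)-\hat B_s(\theta)/T\big].$$
Then $\hat\theta^{BC}=\Phi_1(\hat\theta)$, while $\hat\theta^{IBC}$ and $\hat\theta^{SBC}$ are fixed points of $\Phi_1$ and $\Phi_2$. By (C.2) and the two-step versions of (B.5) and (4.2), every $\check\theta\to_P\theta_0$ satisfies
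$$\Phi_m(\check\theta)-\theta_0=-J_s^{-1}S+o_P(T^{-1}+|\check\theta-\theta_0|),\qquad m=1,2.\tag{C.3}$$
As in Appendix B.2, it follows that $\hat\theta^{BC}$ and all consistent fixed points equal $\theta_0-J_s^{-1}S+o_P(T^{-1})$. The limit distribution follows from $\sqrt{nT}S\to_dN(0,J_s)$.

It remains to show that consistent fixed points exist. The bounds (C.1) and (C.3) hold for arbitrary random sequences in the ball $|\theta-\theta_0|\le T^{-1/2}$, so they hold uniformly on it. Thus w.p.a.1 each $\Phi_m$ is continuous on the ball and maps it into itself. Brouwer's theorem gives a fixed point in the ball. ∎

## References

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018), "Double/Debiased Machine Learning for Treatment and Structural Parameters," *Econometrics Journal* 21, C1–C68.

Chiang, H. D., and W. B. Wu (2026), "Bias Correction and Inference for Panel Quantile Regression," arXiv:2610.36443.

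Czarnowske, D., and A. Stammann (2026), "Inference for Fixed Effects Estimators when Panels are Unbalanced," arXiv:2607.10246.

Davydov, Yu. A. (1968), "Convergence of Distributions Generated by Stationary Stochastic Processes," *Theory of Probability and Its Applications* 13, 691–696.

Fernández-Val, I., and J. Lee (2013), "Panel Data Models with Nonadditive Unobserved Heterogeneity: Estimation and Inference," *Quantitative Economics* 4, 453–481; arXiv:1206.2966.

Fernández-Val, I., and M. Weidner (2016), "Individual and Time Effects in Nonlinear Panel Models with Large N, T," *Journal of Econometrics* 192, 291–312.

Galvao, A. F., J. Gu, and S. Volgushev (2020), "On the Unbiased Asymptotic Normality of Quantile Regression with Fixed Effects," *Journal of Econometrics* 218, 178–215.

Hahn, J., and G. Kuersteiner (2011), "Bias Reduction for Dynamic Nonlinear Panel Models with Fixed Effects," *Econometric Theory* 27, 1152–1191.

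Hahn, J., Z. Liao, K. Menzel, Q. Vuong, and W. Zhou (2026), "Estimation and Inference in Panel Models with Grouped Heterogeneity," arXiv:2612.22043.

Hahn, J., and W. Newey (2004), "Jackknife and Analytical Bias Reduction for Nonlinear Panel Models," *Econometrica* 72, 1295–1319.

Newey, W. K. (1994), "The Asymptotic Variance of Semiparametric Estimators," *Econometrica* 62, 1349–1382.

Newey, W. K., and R. J. Smith (2004), "Higher Order Properties of GMM and Generalized Empirical Likelihood Estimators," *Econometrica* 72, 219–255.

Neyman, J. (1959), "Optimal Asymptotic Tests of Composite Statistical Hypotheses," in U. Grenander, ed., *Probability and Statistics*, 213–234. Wiley.

Shao, Q.-M., and H. Yu (1996), "Weak Convergence for Weighted Empirical Processes of Dependent Sequences," *Annals of Probability* 24, 2098–2127.

Yokoyama, R. (1980), "Moment Bounds for Stationary Mixing Sequences," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 52, 45–57.
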